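\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Merging variables: a short proof of the runtime bound for (1+1)-MVEA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the runtime bound for (1+1)-MVEA}
\institute{}
\maketitle

\begin{abstract}
In this note we give a short proof of Semenov's bound for the (1+1)-merging variable evolutionary algorithm. If $n$ Boolean variables are merged into $r$ blocks with sizes between $2$ and $l$, then this algorithm reaches a global maximum of any pseudo-Boolean function after at most $r^r\cdot l^n$ mutations on average. The original proof separates the blocks that are already correct from the others and estimates the two groups differently. We condition instead on one event, namely that every block is selected for mutation. This makes all bits independent and leaves no cases to consider. We also show that the estimate obtained in this way is exact in the worst case.
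\end{abstract}

\section{Basic notions and methods}

Let $X=\{x_1,\ldots,x_n\}$ be a set of Boolean variables, whose assignments we identify with the points of $\{0,1\}^n$. We consider the maximization of a \textit{pseudo-Boolean function}
\begin{equation}
\label{pbf}
f:\{0,1\}^n\rightarrow\mathbb{R}.
\end{equation}
Minimization is covered by passing to $-f$.

The (1+1)-Evolutionary Algorithm, or (1+1)-EA, keeps one current point $\alpha$. In each iteration it flips the bits of $\alpha$ independently with probability $1/n$, and it moves to the resulting point unless this decreases $f$. Droste, Jansen and Wegener \cite{DJW} showed that its expected running time never exceeds $n^n$.

Semenov \cite{Semenov} introduced a variant, (1+1)-MVEA, whose worst-case bound is much smaller for suitable parameters. This bound, Theorem~2 of \cite{Semenov}, is the subject of the present note. The proofs below use no outside results.

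\section{Merging variables in terms of bits}

In this section we recall the definitions of \cite{Semenov}. A \textit{merging mapping} is a surjection $\mu:X\rightarrow\{y_1,\ldots,y_r\}$, where $1\leq r<n$. It partitions $X$ into the \textit{blocks} $X_j=\mu^{-1}(y_j)$. We write $l_j=|X_j|$ and $l=\max_j l_j$, so that $l_1+\ldots+l_r=n$.

\begin{definition}
\label{alg}
For a fixed $\mu$, the algorithm (1+1)-MVEA repeats the following iteration, in which all random choices are independent.
\begin{enumerate}
\item[] \textbf{Input}: the current point $\alpha\in\{0,1\}^n$;
\item select each of the $r$ blocks with probability $1/r$;
\item in every selected block $X_j$ flip each bit of $\alpha$ with probability $1/l_j$, and call the resulting point $\alpha'$;
\item[] \textbf{Output}: the new current point, which is $\alpha'$ if $f(\alpha')\geq f(\alpha)$ and $\alpha$ otherwise.
\end{enumerate}
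Steps 1 and 2 together form one mutation.
\end{definition}

In \cite{Semenov} the assignments of each block are encoded by symbols through a fixed bijection. The symbol of a selected block is decoded, the bits are flipped as in step~2, and the result is encoded again. Encoding and decoding cancel, so Definition~\ref{alg} describes the same process on $\{0,1\}^n$.

\begin{definition}
Fix a point $\alpha^{\#}$ at which $f$ attains its global maximum, and let $T$ be the number of iterations made before the current point first equals $\alpha^{\#}$. The expected running time $E^{\mu}_{(1+1)-MVEA}$ is the maximum of $E[T]$ over all initial points.
\end{definition}

An upper bound on this value thus holds for every initial point, fixed or random. The target $\alpha^{\#}$ is prescribed even when $f$ has several global maxima.

\section{Estimating the running time of (1+1)-MVEA}

For a merging mapping $\mu$ put
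$$
M_\mu=r^r\cdot\prod_{j=1}^{r}l_j^{\,l_j}.
$$

\begin{theorem}[Semenov]
\label{main}
For every function \eqref{pbf} and every merging mapping $\mu$ with $l_1,\ldots,l_r\geq 2$,
\begin{equation}
\label{bound}
E^{\mu}_{(1+1)-MVEA}\leq M_\mu\leq r^r\cdot l^n.
\end{equation}
\end{theorem}

\begin{proof}
In any iteration, whatever happened before it, all blocks are selected with probability $r^{-r}$. Given this event, the $n$ bits of $\alpha'$ are independent, and each bit in $X_j$ agrees with $\alpha^{\#}$ with probability at least $\min\{1/l_j,\,1-1/l_j\}=1/l_j$. So the iteration produces $\alpha^{\#}$, which is always accepted, with probability at least $1/M_\mu$. Hence
$$
E[T]=\sum_{t\geq0}\Pr\{T>t\}\leq\sum_{t\geq0}\left(1-\frac{1}{M_\mu}\right)^{t}=M_\mu\leq r^r\cdot l^{\,l_1+\ldots+l_r}=r^r\cdot l^n,
$$
as required. \qed
\end{proof}

This completes the proof of Theorem~2 of \cite{Semenov}. The rest of the section consists of two supplements to it.

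The proof ignores every iteration in which some block is not selected, which may look wasteful. In the worst case nothing is lost, because the algorithm can be forced to flip all $n$ bits at once. The example showing this is a simplified form of the \textsc{Trap} function of \cite{DJW}.

\begin{corollary}
\label{exact}
For $\mu$ as in Theorem~\ref{main}, the maximum of $E^{\mu}_{(1+1)-MVEA}$ over all functions \eqref{pbf} equals $M_\mu$. In particular, it equals $r^r\cdot l^n$ if all blocks have the same size.
\end{corollary}

\begin{proof}
Let $f(1,\ldots,1)=2$, $f(0,\ldots,0)=1$, and $f=0$ elsewhere. Started at $(0,\ldots,0)$, the algorithm stays there until a mutation flips every bit. For this all blocks must be selected and all their bits flipped, which has probability exactly $1/M_\mu$. Thus $T$ is geometrically distributed with mean $M_\mu$, matching \eqref{bound}. \qed
\end{proof}

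\begin{remark}
The assumption $l_j\geq2$ can be dropped from both statements. Suppose that exactly $s\geq1$ blocks have size one. Then $r\geq2$, since $n\geq2$. The bit of such a block is flipped with probability $1/r\leq1/2$, so it takes any prescribed value with probability at least $1/r$. In the proof of Theorem~\ref{main}, condition only on the selection of the other $r-s$ blocks. The bits of $\alpha'$ are again independent, and
$$
\Pr\{\alpha'=\alpha^{\#}\}\geq r^{-(r-s)}\cdot r^{-s}\cdot\prod_{j:\,l_j\geq2}l_j^{-l_j}=\frac{1}{M_\mu}.
$$
The remaining steps of both proofs are unchanged.
\end{remark}

\section{Related Work (briefly)}

The algorithm and Theorem~\ref{main} belong to Semenov. So does the lower bound $1/M_\mu$ on the transition probability, which is inequality (11) of \cite{Semenov}. It is derived there in the following steps:
\begin{enumerate}
\item the points $\alpha$ and $\alpha^{\#}$ are transferred to the space of merged variables;
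\item the blocks are divided into those on which the two points differ and those on which they agree, and the transition probability is factored over two corresponding families of events;
\item for a block on which the points agree, the selected and unselected cases are estimated separately, assuming $r\geq2$;
\item for a block on which they differ, an estimate from \cite{DJW} is applied;
\item the two products are recombined, and the number of differing blocks cancels.
\end{enumerate}
Our proof replaces these steps by one conditioning. The event that all blocks are selected does not depend on $\alpha$ or $\alpha^{\#}$, so the blocks need not be classified. The estimate for a whole block gives way to the inequality $1-1/l_j\geq1/l_j$ for a single bit, and $r=1$ needs no separate treatment.

The tools themselves are standard. Bounding the running time through the probability of jumping directly to the optimum is the argument of \cite[Theorem~6]{DJW}, which \cite{Semenov} also follows. Doerr \cite[Section~4.3.1]{Doerr} states it as domination by a geometric distribution. Fixing one outcome of the first stage of a two-stage mutation is familiar from the analysis of heavy-tailed mutation operators \cite{Fast,Friedrich}. What we add is the observation that for (1+1)-MVEA a single outcome serves all pairs of points and gives the exact worst case.

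The proof in \cite{Semenov} is the only earlier proof of Theorem~\ref{main} that we know. Variants of the algorithm are studied in \cite{Variants}, whose text we have not been able to consult.

\section{Conclusion}

In this note we derived the bound $r^r\cdot l^n$ for (1+1)-MVEA, in its full generality, directly from the definition of the algorithm. The proof also explains the two factors: $r^r$ is the expected wait for an iteration that selects every block, and $l^{-n}$ is a lower bound on the probability that such an iteration sets every bit correctly.

\end{document}
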